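\documentclass{amsart}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\fin}{\mathrm{Fin}}
\newcommand{\Exh}{\mathrm{Exh}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\zs}{\zeta^\star}
\newcommand{\ps}{\phi^\star}
\newcommand{\norm}[1]{\left\|#1\right\|}

\begin{document}

\title{How the turnpike property depends on the ideal}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We compare the turnpike properties that different ideals on $\bN$ define for the discrete-time problem of maximizing the ideal lower limit of a utility function. The systems considered have uniformly bounded trajectories and a unique optimal stationary point, and are controllable in bounded time. We show that the van der Waerden ideal, the summable ideal $\I_{1/n}$ and the density zero ideal give exactly the strong, the weak and the mean turnpike property of finite paths. The property given by ordinary convergence lies strictly between the last two, and it is not Borel. The Lyapunov-type condition of Mammadov and Szuca is necessary and sufficient for all such systems precisely when the ideal is invariant under translations but not closed under interlacing. Altogether, invariant ideals define $2^{\cc}$ different turnpike properties.
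\end{abstract}

\subjclass[2020]{Primary 40A35; Secondary 49J99, 37B10, 03E15}

\keywords{$\I$-convergence, turnpike property, converse turnpike theorem, van der Waerden ideal, summable ideal, pathological submeasure}

\maketitle

\section{Introduction}

A turnpike theorem says that optimal paths stay near an optimal stationary point for most of the time. On a finite horizon the word ``most'' has several established meanings. In the \emph{weak} form, which goes back to Radner \cite{Rad}, the number of exceptional moments is bounded independently of the horizon. In the \emph{strong} form of Nikaido \cite{Nik} these moments occur only near the two ends of the path. Averaged forms ask only that they make up a small fraction of the horizon, and ``visit lemmas'' such as that of Scheinkman \cite{Sch} ask only that the path comes close to the turnpike at some time. We refer to \cite{FG,Zas} for surveys.

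On an infinite horizon ``most'' can be given a meaning by an ideal $\I$ of negligible subsets of $\bN$. One maximizes the $\I$-lower limit of the utility and asks whether all optimal trajectories are $\I$-convergent to the optimal stationary point. If they are, we speak of the \emph{$\I$-turnpike property}. Sufficient conditions were studied in \cite{Mam} for ordinary convergence, in \cite{MP,PM} for statistical convergence and in \cite{Das} for $A$-statistical convergence. The closest works to ours are those of Leonetti and Caprio \cite{LC} and of Mammadov and Szuca \cite{MS}. Each of them shows that a Lyapunov-type condition, called $(C3)$ in \cite{MS}, is sufficient for every ideal invariant under translations. An example in \cite{LC} shows that invariance cannot simply be omitted.

Since $(C3)$ does not involve the ideal, these results do not tell us whether different ideals define different turnpike properties, or how these properties are related. We study this question for systems which are controllable in bounded time.

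It turns out that the familiar ideals correspond to the familiar finite-horizon forms, taken for the max-min criterion. The van der Waerden ideal $\W$ gives the strong form, the summable ideal $\I_{1/n}$ gives the weak form, and the ideals $\I_d$ and $\I_{log}$ of asymptotic and logarithmic density zero sets both give the averaged form. The five ideals listed in \cite{MS} are therefore ordered by their turnpike properties as follows:
$$\W\ \Longrightarrow\ \I_{1/n}\ \Longrightarrow\ \fin\ \Longrightarrow\ \I_d\ \Longleftrightarrow\ \I_{log}.$$
None of the three implications can be reversed. Note that $\fin$, the smallest of these ideals, stands in the middle. We also determine all ideals for which $(C3)$ is both necessary and sufficient. Of the five above, only $\W$ is such. Finally, we show that statistical convergence gives the weakest turnpike property among non-pathological analytic P-ideals, but not among all invariant analytic P-ideals.

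For additive functionals, converse turnpike theorems were proved by Gr\"une and M\"uller \cite{GM}, and finite and infinite horizons were compared by Gr\"une, Kellett and Weller \cite{GKW}. Those papers do not consider ideals or functionals of the lower limit type.

Section~\ref{sec:ideal} contains the facts about ideals that we need. The control problem and the turnpike properties are defined in Section~\ref{sec:problem}. The results and the examples separating the properties are stated in Section~\ref{sec:main}, and the theorems are proved in Section~\ref{sec:proofs}.

\section{Three classes of ideals}\label{sec:ideal}

We write $\bN=\{1,2,\ldots\}$. Intervals of indices consist of integers, and the length of such an interval is the number of its elements. For $A\subset\bN$ and $V\subset\bZ$ let $A+V=\{a+v\colon a\in A,\ v\in V\}\cap\bN$, and let $A+i=A+\{i\}$. For $w\colon\bN\to[0,\infty)$ put $w(A)=\sum_{n\in A}w(n)$.

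An \emph{ideal} is a family $\I$ of subsets of $\bN$ which is closed under subsets and finite unions, contains the family $\fin$ of finite sets, and does not contain $\bN$. It is \emph{invariant} (under translations) if $A+i\in\I$ for all $A\in\I$ and $i\in\bZ$. We write $x\to_\I a$ if $\{n\colon\norm{x_n-a}\geq\varepsilon\}\in\I$ for every $\varepsilon>0$.

The ideal $\W$ consists of the sets that do not contain arbitrarily long arithmetic progressions, and $\I_{1/n}$ of the sets $A$ with $\sum_{n\in A}1/n<\infty$. The ideals $\I_d$ and $\I_{log}$ consist of the sets $A$ with $w(A\cap[1,n])/w([1,n])\to0$, where $w(k)=1$ and $w(k)=1/k$, respectively. All of them are invariant.

\subsection{Ideals closed under interlacing}

\begin{definition}
A set $A\subset\bN$ is \emph{separated by} a set $E$ if $[a,a']\cap E\neq\emptyset$ for all $a<a'$ in $A$. An ideal is \emph{closed under interlacing} if it contains every set separated by one of its members.
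\end{definition}

Such an ideal is invariant, because $E$ separates both $E+1$ and $E-1$. For invariant ideals this is essentially the notion of a \emph{nested} ideal, introduced in \cite{DDGW} in the study of subgroups of the circle (see \cite[Lemma~5.3]{DDGW}). The increasing-invariance of \cite{Kw} is a stronger property.

\begin{lemma}\label{le:five}
The ideals $\fin$, $\I_{1/n}$, $\I_d$ and $\I_{log}$ are closed under interlacing. The ideal $\W$ is not.
\end{lemma}

{\bf Proof.~}
Let $E$ separate $A$. To each $a\in A$ except the least one, assign a point of $E$ lying between $a$ and its predecessor in $A$, ends included. Every point of $E$ is used at most twice. Hence, for non-increasing $w$,
$$w(A\cap[1,n])\leq w(1)+2w(E\cap[1,n]).$$
The choices $w(k)=1$ and $w(k)=1/k$ give the first assertion.

By appending longer and longer progressions with large differences, we obtain a set $A=\{a_1<a_2<\ldots\}\notin\W$ with $a_{j+1}-a_j\geq j^2$. Choose recursively $e_j\in[a_j,a_{j+1}-1]$ different from all the numbers $2e_i-e_h$ with $h<i<j$. This is possible since there are fewer than $j^2$ such numbers. The set $\{e_1,e_2,\ldots\}$ separates $A$ and contains no three-term progression.
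$\Box$ \bigskip

\subsection{Summable ideals}

If $w\colon\bN\to[0,\infty)$ and $w(\bN)=\infty$, then $\I_w=\{A\colon w(A)<\infty\}$ is called a \emph{summable ideal}. We do not assume that $w$ is monotone. The next lemma allows us to repeat a finite pattern with many points so that the ends of the copies have small weight, while the copies themselves have large weight.

\begin{lemma}\label{le:summable}
Suppose that $\I_w\neq\fin$ is closed under interlacing. For every $\theta>0$ there is $\kappa\in\bN$ with the following property. If $V\subset[1,T]$ has at least $\kappa$ elements, $d\geq T$ is an integer and $n_1\in\bN$, then there is a finite set $B\subset[n_1,\infty)$ of multiples of $d$ such that
$$w(B+1)+w(B+T)\leq\theta\quad\textup{and}\quad w(B+V)\geq1.$$
\end{lemma}

{\bf Proof.~}
Fix an infinite $E_0\in\I_w$. Every infinite set has an infinite subset separated by $E_0$, and this subset belongs to $\I_w$. It follows that $w(n)\to0$.

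We claim that there are $\eta>0$ and $n_0$ such that for finite $A,E\subset[n_0,\infty)$,
\begin{equation}\label{eq:uniform}
E\textup{ separates }A\textup{ and }w(A)>1\ \Longrightarrow\ w(E)>\eta.
\end{equation}
Otherwise we can choose finite sets $A_k$, separated by sets $E_k$, such that $w(A_k)>1$, $w(E_k)\leq2^{-k}$, and $\max A_k<e<\min A_{k+1}$ for some $e\in E_0$. Then $\bigcup_kA_k\notin\I_w$ is separated by $E_0\cup\bigcup_kE_k\in\I_w$, a contradiction.

Take integers $q\geq4/\theta$ and $\kappa\geq q/\eta$, and let $V,T,d,n_1$ be given. Put $\gamma(b)=w(b+1)+w(b+T)$. An invariant ideal contains no infinite arithmetic progression, so the sum of $\gamma$ over the multiples of $d$ diverges. Since $\gamma(b)\to0$, there are disjoint finite sets $B_1,\ldots,B_q$ of multiples of $d$, all above $n_0$ and $n_1$, with $\theta/2<\gamma(B_j)\leq\theta$.

Let $B'$ be their union. Then $\gamma(B')>2$, so $B'+1$ or $B'+T$ has weight greater than $1$. Both sets are separated by $B'+v$ for each $v\in V$. Thus $w(B'+v)>\eta$ by (\ref{eq:uniform}). The sets $B'+v$ are pairwise disjoint, so $w(B'+V)>\kappa\eta\geq q$. Hence $w(B_j+V)\geq1$ for some $j$.
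$\Box$ \bigskip

\subsection{Analytic P-ideals}

A \emph{submeasure} is a monotone, subadditive function $\psi\colon\mathcal{P}(\bN)\to[0,\infty]$ which vanishes on $\emptyset$ and is finite on finite sets. It is \emph{lower semicontinuous} if $\psi(A)=\sup_n\psi(A\cap[1,n])$ for all $A$. By a theorem of Solecki \cite{Sol}, the analytic P-ideals are exactly the ideals of the form
$$\Exh(\psi)=\left\{A\subset\bN\colon\lim_{n\to\infty}\psi(A\setminus[1,n])=0\right\}$$
with $\psi$ a lower semicontinuous submeasure. Such an ideal is \emph{non-pathological} if $\psi$ can be chosen equal to the supremum of the measures it dominates, and \emph{pathological} otherwise (see \cite{Far}). The ideals $\fin$, $\I_d$, $\I_{log}$ and all summable ideals are non-pathological.

\begin{definition}
A set $A\subset\bN$ is \emph{$(k,\ell)$-thin} if every interval in $\bZ$ of length $\ell$ contains an interval of length $k$ disjoint from $A$. By $\I_{ps}$ we denote the family of all $A$ such that for every $k$ there is $\ell$ for which $A$ is $(k,\ell)$-thin.
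\end{definition}

Thinness passes to subsets and translates. The union of a $(k,\ell)$-thin set and an $(\ell,\ell')$-thin set is $(k,\ell')$-thin. Thus $\I_{ps}$ is an invariant ideal; it is the well-known ideal of sets that are not piecewise syndetic. The following construction uses covering numbers, a standard source of pathological submeasures (cf.~\cite{Tal}).

\begin{lemma}\label{le:cover}
Let $(k_r)$ be integers with $k_1=1$ and $k_{r+1}>2k_r$. For $j\geq0$ let $\F_j$ be the family of sets which are $(k_r,k_{r+1})$-thin for all $r$ with $2^j\leq r<2^{j+1}$. There is an invariant analytic P-ideal $\I$ with the following property: if for every sufficiently large $j$ the set $A$ is a union of a member of $\F_j$ and a member of $\I$, then $A\in\I$.
\end{lemma}

{\bf Proof.~}
Divide $\bN$ into consecutive intervals $H_1,H_2,\ldots$, where $H_n$ has length $k_{2^{n+1}}$. Let $\psi_n(A)$ be the least value of $\sum_s2^{-j_s}$ over all finite, possibly empty, covers of $A\cap H_n$ by sets $A_s\in\F_{j_s}$ with $0\leq j_s\leq n$. Singletons belong to every $\F_j$, so $\psi_n$ is a finite submeasure. The submeasure $\psi=\sup_n\psi_n$ is lower semicontinuous. Put
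$$\I=\Exh(\psi)=\{A\colon\psi_n(A)\to0\}.$$
Translating a cover and adding one singleton gives $\psi_n(A\pm1)\leq\psi_n(A)+2^{-n}$, so $\I$ is invariant. If $A$ is a union of a member of $\F_j$ and a member of $\I$, then $\limsup_n\psi_n(A)\leq2^{-j}$. This gives the required property.

It remains to show that $\bN\notin\I$. Suppose that $H_n$ has a cover with $\sum_s2^{-j_s}\leq1$. For each $j$, at most $2^j$ of its sets have $j_s=j$. So we can label the sets by distinct numbers $r<2^{n+1}$ in such a way that the set with label $r$ is $(k_r,k_{r+1})$-thin. Start from $H_n$. For $r=2^{n+1}-1,\ldots,1$, pass from the current interval of length $k_{r+1}$ to a subinterval of length $k_r$ which misses the set with label $r$, if there is such a set. We end with an uncovered point. Hence $\psi_n(\bN)>1$ for all $n$.
$\Box$ \bigskip

\section{Optimal control problem and turnpike properties}\label{sec:problem}

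As in \cite{MS}, we study the problem
$$x_{n+1}=f(x_n,u_n),\quad x_1=\zeta^0,\quad u_n\in U,\eqno(*)$$
$$J_\I(x)=\sup\left\{r\in\bR\colon\{n\colon\phi(x_n)<r\}\in\I\right\}\to\max.\eqno(\I/{**})$$
The functions $f\colon\bR^m\times\bR^t\to\bR^m$ and $\phi\colon\bR^m\to\bR$ are continuous, and $U\subset\bR^t$ is compact. A sequence $x$ satisfying $(*)$ for some controls is a \emph{trajectory}. We assume that all trajectories lie in a compact set $C$, and refer to all these data as a \emph{system}. A point $\zeta$ is \emph{stationary} if $\zeta\in f(\zeta,U)$. A \emph{path} is a sequence $(z_n)$, indexed by an interval in $\bZ$, with $z_{n+1}\in f(z_n,U)$. It need not start at $\zeta^0$.

We keep the labels of \cite{MS} for the first two of the following conditions.
\begin{itemize}
\item[$(C1)$:] $\phi$ attains its maximum $\ps$ over the stationary points at exactly one point $\zs$, and $\zs\in C$.
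\end{itemize}
For $\delta\geq0$ let $D^\delta=\{\zeta\in C\colon\phi(\zeta)\geq\ps-\delta\}$, and let $D^\star=D^0$.
\begin{itemize}
\item[$(C3)$:] there is a continuous $P\colon\bR^m\to\bR$ such that $P(f(\zeta,u))\leq P(\zeta)$ for all $\zeta\in D^\star$ and $u\in U$, with strict inequality whenever $\zeta\neq\zs$;
\item[$(C4)$:] there are $\delta_0>0$ and $N\in\bN$ such that from any $a\in D^{\delta_0}\cup\{\zeta^0\}$ to any $b\in D^{\delta_0}$ there is a path with at most $N$ steps.
\end{itemize}

The path in $(C4)$ may pass through states of low utility, and no local controllability at $\zs$ is required. We can go from $a$ to $b$ through $\zs$ and wait there. So, after doubling $N$, we may and do assume that $a$ can be joined to $b$ in exactly $n$ steps for every $n\geq N$.

Condition $(C4)$ implies condition $(\I/C2)$ of \cite{MS}, which asks for one trajectory with $J_\I(x)\geq\ps$. Some assumption of this kind is needed below: \cite[Section~3]{MS} contains a system with $(C1)$ and $(C3)$ whose only trajectory is not convergent.

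\begin{definition}
A system with $(C1)$ has the \emph{$\I$-turnpike property} if the problem $(*),(\I/{**})$ has an optimal trajectory, and $x\to_\I\zs$ for every optimal trajectory $x$.
\end{definition}

For a sequence $x=(x_n)$ put
$$A_\varepsilon(x)=\{n\in\bN\colon\norm{x_n-\zs}\geq\varepsilon\},\qquad
E_\delta(x)=\{n\in\bN\colon\phi(x_n)<\ps-\delta\}.$$
We call a trajectory \emph{$\I$-good} if $J_\I(x)\geq\ps$, that is, if $E_\delta(x)\in\I$ for all $\delta>0$. The next lemma will be used without further comment.

\begin{lemma}
Under $(C1)$ and $(C4)$, the $\I$-turnpike property holds if and only if $x\to_\I\zs$ for every $\I$-good trajectory $x$.
\end{lemma}

{\bf Proof.~}
If $x\to_\I\zs$ then $J_\I(x)=\ps$, and by $(C4)$ some trajectory is eventually equal to $\zs$. So each of the two conditions implies that the maximum of $J_\I$ exists and equals $\ps$. In that case the optimal trajectories are exactly the $\I$-good ones.
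$\Box$ \bigskip

We now turn to finite horizons, where the natural counterpart of $J_\I$ is $\min_n\phi(z_n)$. A path is \emph{$\delta$-good} if it lies in $D^\delta$. Given $\varepsilon>0$, an index $n$ is \emph{exceptional} if $\norm{z_n-\zs}\geq\varepsilon$.

\begin{definition}\label{def:finite}
A system with $(C1)$ has the \emph{strong}, \emph{weak} or \emph{mean turnpike property} if for every $\varepsilon>0$ there are $\delta>0$ and $L\in\bN$ such that every $\delta$-good path $(z_1,\ldots,z_T)$ has, respectively:
\begin{enumerate}
\item[$(1)$] no exceptional index $n$ with $L<n\leq T-L$;
\item[$(2)$] at most $L$ exceptional indices;
\item[$(3)$] at most $\varepsilon T$ exceptional indices, provided that $T\geq L$.
\end{enumerate}
It has the \emph{sojourn property} if for all $\varepsilon>0$ and $k\in\bN$ there are $\delta>0$ and $L\geq k$ such that every $\delta$-good path $(z_1,\ldots,z_L)$ has $k$ consecutive non-exceptional indices.
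\end{definition}

Most of our examples are dynamical systems which the controller may restart at the cost of one bad period.

\begin{example}\label{ex:restart}
Let $K\subset[0,1]$ be a compact set of reals, and let $g\colon K\to K$ be a continuous map whose unique fixed point is $0$. The system $S(K,g)$ is given by $m=t=1$, $C=U=K\cup\{2\}$, $\zeta^0=2$, $\phi(\zeta)=-\dist(\zeta,K)$, and
$$f(\zeta,u)=\left\{\begin{array}{ll}g(\zeta)&\textup{if }\zeta,u\in K,\\ u&\textup{if }\zeta=2\textup{ or }u=2.\end{array}\right.$$
This function is continuous on $C\times U$, and we extend it continuously to $\bR^2$. Conditions $(C1)$ and $(C4)$ hold, with $\zs=0$ and $\ps=0$. For $\delta<1$ the $\delta$-good finite paths are the orbit segments of $g$. The $\fin$-turnpike property means that every orbit of $g$ converges to $0$.

Identify $\Omega=\{0,1\}^\bN$ with the middle-third Cantor set by $y\mapsto\sum_i2y_i3^{-i}$, and let $\sigma$ be the shift. A point beginning with $1$ is at least $2/3$, and a point beginning with $k$ zeros is at most $3^{-k}$. If $Y\subset\Omega$ is closed, $\sigma(Y)\subset Y$, and $Y$ contains $000\ldots$ but not $111\ldots$, we write $S_Y=S(Y,\sigma)$. $\Box$
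\end{example}

\section{Main results}\label{sec:main}

Our main theorem identifies each property in Definition~\ref{def:finite} with an ideal turnpike property, and shows that it is extremal in a class of ideals.

\begin{theorem}\label{thm:main}
Suppose that $(C1)$ and $(C4)$ hold. In each of the following four groups the listed conditions are equivalent.
\begin{enumerate}
\item[$(1)$] The strong turnpike property; the $\W$-turnpike property; the $\I$-turnpike property for every invariant $\I$; condition $(C3)$.
\item[$(2)$] The weak turnpike property; the $\I_{1/n}$-turnpike property; the $\I$-turnpike property for every $\I$ closed under interlacing.
\item[$(3)$] The mean turnpike property; the $\I_d$-turnpike property; the $\I_{log}$-turnpike property; the $\I$-turnpike property for some non-pathological analytic P-ideal $\I$.
\item[$(4)$] The sojourn property; the $\I_{ps}$-turnpike property; the $\I$-turnpike property for some invariant analytic P-ideal $\I$; the $\I$-turnpike property for some ideal $\I$.
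\end{enumerate}
In $(1)$ one may replace $\W$ by any invariant ideal not closed under interlacing. In $(2)$ one may replace $\I_{1/n}$ by any summable ideal, other than $\fin$, closed under interlacing.
\end{theorem}

The implication from $(C3)$ to the $\I$-convergence of optimal trajectories for invariant $\I$ is the theorem of Mammadov and Szuca \cite{MS}. They prove it with $(\I/C2)$ in place of $(C4)$.

Since $\fin$ is non-pathological and closed under interlacing, Theorem~\ref{thm:main} gives all the implications in Figure~\ref{fig:chain}. The next example shows that no one-sided arrow can be reversed.

\begin{figure}[ht]
$$\begin{array}{ccccccccc}
\W&\Longrightarrow&\I_{1/n}&\Longrightarrow&\fin&\Longrightarrow&\I_d\Longleftrightarrow\I_{log}&\Longrightarrow&\I_{ps}\\[2pt]
\Updownarrow&&\Updownarrow&&&&\Updownarrow&&\Updownarrow\\[2pt]
\textup{strong}&&\textup{weak}&&&&\textup{mean}&&\textup{sojourn}
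\end{array}$$
\caption{Implications between turnpike properties under $(C1)$ and $(C4)$.}\label{fig:chain}
\end{figure}

\begin{example}\label{ex:four}
Each of the following sets is as in Example~\ref{ex:restart}.

$(1)$ Let $Y_1$ consist of the sequences with at most one digit $1$. An orbit is farther than $3^{-k}$ from $0$ at most $k$ times, so $S_{Y_1}$ has the weak turnpike property. The strong one fails, because the digit $1$ can stand at any position.

$(2)$ Let $Y_2$ consist of the sequences $y$ such that, for every $k$, if $y$ has at least $k$ ones then any two of them are at distance at least $k$. Each $y\in Y_2$ has finitely many ones, but their number is unbounded over $Y_2$. So $S_{Y_2}$ has the $\fin$-turnpike property and not the weak one.

$(3)$ Let $Y_3$ consist of the sequences in which, for every $k\geq1$, any $2^k$ consecutive digits include at most $k+1$ ones. For fixed $\varepsilon$, an orbit segment of length $T$ has $O(\log T)$ exceptional indices, so $S_{Y_3}$ has the mean turnpike property. The indicator of the powers of $2$ belongs to $Y_3$, so the $\fin$-turnpike property fails.

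$(4)$ Let $Y_4$ consist of the sequences in which, for every $k\geq1$, any $2\cdot4^k$ consecutive digits include $k$ consecutive zeros. Then $S_{Y_4}$ has the sojourn property. The sequence whose zeros are exactly at the positions $j4^k+i$, where $j,k\geq1$ and $0\leq i<k$, belongs to $Y_4$. Its first $T$ digits include at most $\sum_kkT/4^k=4T/9$ zeros. So the mean turnpike property fails for $\varepsilon=1/2$. $\Box$
\end{example}

We can now say for which ideals $(C3)$ is the exact condition.

\begin{theorem}\label{thm:exact}
For an ideal $\I$ the following are equivalent:
\begin{enumerate}
\item[$(1)$] a system with $(C1)$ and $(C4)$ has the $\I$-turnpike property if and only if it satisfies $(C3)$;
\item[$(2)$] $\I$ is invariant and is not closed under interlacing.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} also shows that no invariant ideal defines a property strictly between the strong and the weak one.

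\begin{corollary}
Consider systems with $(C1)$ and $(C4)$. For every invariant $\I$, the $\I$-turnpike property is either equivalent to the strong turnpike property or implied by the weak one. If in addition $\I\neq\fin$ is summable, it is equivalent to one of these two.
\end{corollary}

Both cases occur among summable ideals. Indeed, for $A=\{4^k\colon k\in\bN\}$ and $w(n)=2^{-\dist(n,A)}$ the ideal $\I_w$ is invariant, and $A\notin\I_w$ is separated by $\{2\cdot4^k\colon k\in\bN\}\in\I_w$. In contrast to this dichotomy, the total number of ideal turnpike properties is as large as the number of ideals. Here $\cc$ is the cardinality of the continuum.

\begin{theorem}\label{thm:many}
There are $2^\cc$ invariant ideals such that, for any two distinct $\I,\I'$ among them, some system with $(C1)$ and $(C4)$ has the $\I$-turnpike property and not the $\I'$-turnpike property.
\end{theorem}

\subsection{Special cases}

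\subsubsection*{Classical convergence}
In Figure~\ref{fig:chain} only $\fin$ lacks a finite-horizon counterpart. The next theorem shows that it has no description of the type used in Definition~\ref{def:finite}. Let $\G$ be the set of continuous maps $g\colon\Omega\to\Omega$ whose unique fixed point is $0$, with the uniform topology. It is a $G_\delta$ subset of the space of all continuous self-maps of $\Omega$, and hence a Polish space.

\begin{theorem}\label{thm:fin}
The set of $g\in\G$ for which $S(\Omega,g)$ has the $\fin$-turnpike property is complete coanalytic, and so not Borel. For each of the other ideals in Figure~\ref{fig:chain} the corresponding set is Borel.
\end{theorem}

\subsubsection*{Statistical convergence}
Parts $(3)$ and $(4)$ of Theorem~\ref{thm:main} and Example~\ref{ex:four} give the following. No inclusion between $\I$ and $\I_d$ is assumed.

\begin{corollary}
Under $(C1)$ and $(C4)$, the $\I$-turnpike property for any non-pathological analytic P-ideal $\I$ implies the $\I_d$-turnpike property. The system $S_{Y_4}$ has the $\I$-turnpike property for some invariant analytic P-ideal $\I$, and every such ideal is pathological.
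\end{corollary}

\section{Proofs of Theorems \ref{thm:main}, \ref{thm:exact}, \ref{thm:many} and \ref{thm:fin}}\label{sec:proofs}

In the lemmas of this section we assume $(C1)$ and $(C4)$. Let $\Lambda$ be the set of all paths $(z_n)_{n\in\bZ}$ lying in $D^\star$. We use two simple facts.
\begin{itemize}
\item[(a)] If $z^k$ is a $(1/k)$-good path defined on $[-k,k]$ for each $k$, then a subsequence of $(z^k)$ converges coordinatewise to an element of $\Lambda$. This follows from the compactness of $C$ and $U$.
\item[(b)] For every $z\in\Lambda$ there is, by $(C4)$, a trajectory $x$ with $x_n=z_n$ for all $n>N$. It is $\I$-good for every ideal $\I$.
\end{itemize}

\begin{lemma}\label{le:glue}
Let $\I$ be invariant. For each $i\in\bN$ let a $\delta_i$-good path be given on an interval $[p_i,q_i]$, where $0\leq\delta_i\leq\delta_0$, $\delta_i\to0$, $p_1>N$ and $p_{i+1}\geq q_i+2N$. If the set $G=\{p_i,q_i\colon i\in\bN\}$ belongs to $\I$, then some $\I$-good trajectory extends all these paths.
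\end{lemma}

{\bf Proof.~}
Join $\zeta^0$ to the beginning of the first path in $p_1-1$ steps. From the end of the $i$-th path go to $\zs$ in $N$ steps, stay there until the moment $p_{i+1}-N$, and reach the beginning of the next path in $N$ steps. For every $\delta>0$, all but finitely many elements of $E_\delta(x)$ lie in $G+[-N,N]\in\I$.
$\Box$ \bigskip

The next lemma is a version of Conley's theorem on Lyapunov functions (see \cite{Akin} for closed relations). We give a direct proof based on the available storage of Willems \cite{Wil}.

\begin{lemma}\label{le:lyap}
Condition $(C3)$ holds if and only if $\Lambda$ contains only the constant path at $\zs$.
\end{lemma}

{\bf Proof.~}
Assume $(C3)$ and let $z\in\Lambda$. The sequence $P(z_n)$ is bounded and non-increasing, so $P(z_n)-P(z_{n+1})\to0$ as $n\to\pm\infty$. The function $\zeta\mapsto\min_{u\in U}(P(\zeta)-P(f(\zeta,u)))$ is continuous, and positive on $D^\star\setminus\{\zs\}$. Hence $z_n\to\zs$ in both directions. So $P(z_n)$ is constant, which forces $z_n=\zs$ for all $n$.

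Conversely, assume that $\Lambda$ contains only the constant path. Let $\rho(a,b)$ be the distance from $(a,b)$ to the compact set $\{(\zeta,f(\zeta,u))\colon\zeta\in D^\star,\ u\in U\}$. Fix $k\in\bN$ and put
$$h(a)=\min\{1,\max\{0,\norm{a-\zs}-1/k\}\}.$$
There is $L\in\bN$ such that $h(y_0)=0$ whenever $y_{-L},\ldots,y_{L+1}\in\bR^m$ satisfy $\rho(y_i,y_{i+1})<1/L$ for all $|i|\leq L$. Otherwise a coordinatewise limit of counterexamples would be an element $z\in\Lambda$ with $\norm{z_0-\zs}\geq1/k$.

Consider any $y_0,\ldots,y_n\in\bR^m$. An index $i\in[0,n-1]$ with $h(y_i)>0$ is among the first $L$ or the last $L$ elements of this interval, or lies within distance $L$ of an index $j$ with $\rho(y_j,y_{j+1})\geq1/L$. So, with $\lambda=L(2L+1)$,
\begin{equation}\label{eq:storage}
\sum_{i=0}^{n-1}\bigl(h(y_i)-\lambda\rho(y_i,y_{i+1})\bigr)\leq2L.
\end{equation}
Let $Q(a)$ be the supremum of the left side of (\ref{eq:storage}) over all $n\geq0$ and all such sequences with $y_0=a$. Then $0\leq Q\leq2L$, and $Q$ is continuous, being a supremum of $(1+\lambda)$-Lipschitz functions of $a$. If $\rho(a,b)=0$, then putting $a$ in front of the sequences starting at $b$ gives $Q(a)\geq h(a)+Q(b)$.

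Thus $P_k=Q/(2L)$ has values between $0$ and $1$. It satisfies $P_k(f(\zeta,u))\leq P_k(\zeta)$ for $\zeta\in D^\star$ and $u\in U$, strictly if $\norm{\zeta-\zs}>1/k$. The function $P=\sum_k2^{-k}P_k$ is as required in $(C3)$.
$\Box$ \bigskip

The link between density zero sets and invariant measures is classical (see e.g.~\cite{Sig}). Below we combine the Krylov--Bogolyubov argument with Fatou's lemma; for the Fatou property of filters see \cite{Sol2}.

\begin{lemma}\label{le:fatou}
If the mean turnpike property fails and $\I$ is a non-pathological analytic P-ideal, then $A_\varepsilon(z)\notin\I$ for some $\varepsilon>0$ and $z\in\Lambda$.
\end{lemma}

{\bf Proof.~}
There is $\varepsilon>0$ such that for each $k$ some $(1/k)$-good path $(z^k_1,\ldots,z^k_{T_k})$ with $T_k\geq k$ has more than $\varepsilon T_k$ exceptional indices. Extend $z^k$ arbitrarily to an element of $C^\bZ$. Let $\nu_k$ be the average of the point masses at $(z^k_{n+i})_{i\in\bZ}$ for $n=1,\ldots,T_k$, and let $\nu$ be a weak$^*$ limit point of $(\nu_k)$. Then $\nu$ is a shift-invariant probability measure on $C^\bZ$.

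For $\delta>0$ the closed set $\{z\colon z_0\in D^\delta,\ z_1\in f(z_0,U)\}$ has $\nu_k$-measure at least $1-1/T_k$ for large $k$, and so has $\nu$-measure $1$. Similarly, the closed set $\{z\colon\norm{z_0-\zs}\geq\varepsilon\}$ has $\nu$-measure at least $\varepsilon$. By invariance,
\begin{equation}\label{eq:nu}
\nu(\Lambda)=1\quad\textup{and}\quad\nu\{z\colon n\in A_\varepsilon(z)\}\geq\varepsilon\ \textup{ for all }n\in\bN.
\end{equation}

Write $\I=\Exh(\psi)$, where $\psi$ is lower semicontinuous and is the supremum of the measures it dominates. Since $\bN\notin\I$, there is $c>0$ with $\psi(\bN\setminus[1,k])>c$ for all $k$. So for each $k$ there is a measure $\mu_k\leq\psi$ of total mass $c$, supported on a finite subset of $\bN\setminus[1,k]$. The functions $F_k(z)=\mu_k(A_\varepsilon(z))$ are bounded by $c$, and $\int F_k\,d\nu\geq c\varepsilon$ by (\ref{eq:nu}). Fatou's lemma, applied to $c-F_k$, gives $\int\limsup_kF_k\,d\nu\geq c\varepsilon$. Hence for some $z\in\Lambda$,
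$$\lim_{k\to\infty}\psi(A_\varepsilon(z)\setminus[1,k])\geq\limsup_{k\to\infty}F_k(z)>0.$$
$\Box$ \bigskip

\begin{lemma}\label{le:thin}
Let $\delta$ and $L$ correspond to $\varepsilon$ and $k$ in the sojourn property. If $\I$ is invariant and $x$ is an $\I$-good trajectory, then $A_\varepsilon(x)\setminus G$ is $(k,L)$-thin for some $G\in\I$.
\end{lemma}

{\bf Proof.~}
Put $E=E_\delta(x)\cup\{1\}$ and $G=E+[-L,L]$. Let $H\subset\bZ$ be an interval of length $L$. If $H$ meets $E$ or misses $\bN$, then it is disjoint from $A_\varepsilon(x)\setminus G$. Otherwise $H\subset\bN\setminus E$. Then $(x_n)_{n\in H}$ is $\delta$-good, so it has $k$ consecutive non-exceptional indices.
$\Box$ \bigskip

{\bf Proof of Theorem \ref{thm:main}.~~}
We treat the four groups in turn. Lemma~\ref{le:five} shows that $\W$ and $\I_{1/n}$ are covered by the last two sentences of the theorem.

{\bf 1.~} Assume $(C3)$. If the strong turnpike property failed, then for some $\varepsilon>0$ and every $k$ there would be a $(1/k)$-good path on $[-k,k]$ for which $0$ is exceptional. By (a), this contradicts Lemma~\ref{le:lyap}.

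Assume the strong turnpike property. Let $\I$ be invariant and let $x$ be $\I$-good. If $\delta$ and $L$ correspond to $\varepsilon$, then
$$A_\varepsilon(x)\subset[1,L]\cup\bigl(E_\delta(x)+[-L,L]\bigr)\in\I.$$
So the $\I$-turnpike property holds.

Finally, let $\I$ be invariant and not closed under interlacing, and suppose that $(C3)$ fails. By Lemma~\ref{le:lyap} there is $z\in\Lambda$ with $z_0\neq\zs$. Take $A\notin\I$ separated by $E\in\I$. Both sets are infinite, and
$$A'=A\setminus\bigl([1,\min E]\cup(E+[-N,N])\bigr)\notin\I.$$
Each $a\in A'$ satisfies $e+N<a<e'-N$ for two consecutive elements $e<e'$ of $E$. Different points $a$ give different pairs $e,e'$, because $E$ separates $A$. On the interval $[e+N,e'-N]$ place the path $n\mapsto z_{n-a}$. The ends of these intervals lie in $(E+N)\cup(E-N)\in\I$. Lemma~\ref{le:glue} gives an $\I$-good trajectory with $x_a=z_0$ for all $a\in A'$. So the $\I$-turnpike property fails.

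\bigskip

{\bf 2.~} Assume the weak turnpike property. Let $\I$ be closed under interlacing, let $x$ be $\I$-good, and let $\delta$ and $L$ correspond to $\varepsilon$. Every maximal interval in $\bN\setminus E_\delta(x)$ contains at most $L$ points of $A_\varepsilon(x)$. So $A_\varepsilon(x)\setminus E_\delta(x)$ is a union of $L$ sets, each having at most one point in each of these intervals. These sets are separated by $E_\delta(x)\in\I$. Hence $A_\varepsilon(x)\in\I$.

Now let $\I_w\neq\fin$ be closed under interlacing, and suppose that the weak turnpike property fails for $\varepsilon$. For $k=1,2,\ldots$ proceed as follows. Take $\kappa$ from Lemma~\ref{le:summable} for $\theta=2^{-k}$. Choose a $(\delta_0/k)$-good path $(z_1,\ldots,z_T)$ whose set $V$ of exceptional indices has at least $\kappa$ elements. Apply Lemma~\ref{le:summable} with $d=T+2N$, and with $n_1\geq2N$ exceeding all moments used at earlier stages by at least $2N$. For each $b$ in the resulting set $B$, place a copy of the path on $[b+1,b+T]$.

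The ends of all the copies have total weight at most $\sum_k2^{-k}$. By Lemma~\ref{le:glue}, some $\I_w$-good trajectory $x$ extends them. Each stage contributes weight at least $1$ to $A_\varepsilon(x)$. So $A_\varepsilon(x)\notin\I_w$, and the $\I_w$-turnpike property fails.

\bigskip

{\bf 3.~} Assume the mean turnpike property. Let $\I$ be $\I_d$ or $\I_{log}$, let $x$ be $\I$-good, and let $0<\varepsilon'<\varepsilon$. Take $\delta$ and $L$ corresponding to $\varepsilon'$, and divide $\bN$ into consecutive blocks of length $L$. The union $G$ of the blocks meeting $E_\delta(x)$ belongs to $\I$. Every other block contains at most $\varepsilon'L$ points of $A_\varepsilon(x)$. So the upper asymptotic density of $A_\varepsilon(x)\setminus G$ is at most $\varepsilon'$, and hence so is its upper logarithmic density. Since $\varepsilon'$ is arbitrary, $A_\varepsilon(x)\in\I$.

Both $\I_d$ and $\I_{log}$ are non-pathological analytic P-ideals. If the mean turnpike property fails, then by Lemma~\ref{le:fatou} and (b) the $\I$-turnpike property fails for every ideal in this class.

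\bigskip

{\bf 4.~} Assume the sojourn property. Let $x$ be $\I_{ps}$-good, $\varepsilon>0$ and $k\in\bN$. By Lemma~\ref{le:thin}, $A_\varepsilon(x)\setminus G$ is $(k,L)$-thin for some $L$ and some $G\in\I_{ps}$. The set $G$ is $(L,\ell)$-thin for some $\ell$, so $A_\varepsilon(x)$ is $(k,\ell)$-thin. This proves the $\I_{ps}$-turnpike property.

Next put $k_1=1$, and choose recursively $k_{r+1}>2k_r$ that can serve as $L$ in the sojourn property for $\varepsilon=1/r$ and $k=k_r$. Let $\I$ be the ideal from Lemma~\ref{le:cover}. Let $x$ be $\I$-good, $\varepsilon>0$ and $2^{-j}\leq\varepsilon$. For $2^j\leq r<2^{j+1}$ we have $A_\varepsilon(x)\subset A_{1/r}(x)$. So by Lemma~\ref{le:thin} there is $G_r\in\I$ such that $A_\varepsilon(x)\setminus G_r$ is $(k_r,k_{r+1})$-thin. Removing these finitely many sets $G_r$ from $A_\varepsilon(x)$ leaves a member of $\F_j$. By Lemma~\ref{le:cover}, $A_\varepsilon(x)\in\I$. This proves the $\I$-turnpike property.

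Finally, suppose that the sojourn property fails for $\varepsilon$ and $k$, and let $\I$ be any ideal. By (a), there is $z\in\Lambda$ which has an exceptional index among any $k$ consecutive ones. The sets $\{n\in\bN\colon\norm{z_{n+i}-\zs}\geq\varepsilon\}$, $0\leq i<k$, cover $\bN$, so one of them is not in $\I$. Applying (b) to the corresponding shift of $z$, we see that the $\I$-turnpike property fails.
$\Box$ \bigskip

{\bf Proof of Theorem \ref{thm:exact}.~~}
By Theorem~\ref{thm:main}, $(2)$ implies $(1)$. If $\I$ is closed under interlacing, then by the same theorem $S_{Y_1}$ has the $\I$-turnpike property and does not satisfy $(C3)$.

Suppose that $\I$ is not invariant. Then there are $E\in\I$ and $i\in\{1,-1\}$ with $E+i\notin\I$, and we may assume that $1\in E$. Put $x_n=2$ on $E$, $x_n=1$ on $(E+i)\setminus E$, and $x_n=0$ elsewhere.

If $i=1$, then $x$ is a trajectory of $S(\{0,1\},g)$ with $g\equiv0$. This system satisfies $(C3)$ with $P(\zeta)=\zeta(2-\zeta)$. If $i=-1$, keep the same $C,U,\zeta^0,\phi$, and take a continuous $f$ with $f(1,u)=2$ and $f(0,u)=f(2,u)=u$. Then $x$ is a trajectory, $(C1)$ and $(C4)$ hold with $\zs=0$, and $(C3)$ holds with $P(\zeta)=-\zeta$. In both cases $x$ is $\I$-good and is not $\I$-convergent to $0$.
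$\Box$ \bigskip

{\bf Proof of Theorem \ref{thm:many}.~~}
An ultrafilter $p$ on $\bN$ is \emph{idempotent} if $\{d\in\bN\colon G-d\in p\}\in p$ for every $G\in p$. Such an ultrafilter is non-principal. For every infinite subset of $\bN$, the set of non-empty finite sums of its distinct elements belongs to some idempotent ultrafilter \cite[Theorem~5.12]{HS}.

Let $\{X_\alpha\colon\alpha<\cc\}$ be infinite subsets of $\bN$ with pairwise finite intersections. Let $Z_\alpha$ be the set of non-empty finite sums of distinct powers $3^n$ with $n\in X_\alpha$, and choose an idempotent $p_\alpha$ containing $Z_\alpha$. Let $R_\alpha$ be the set of positive differences of elements of $Z_\alpha$. Expansions in base $3$ with digits $-1,0,1$ are unique. So for $\alpha\neq\beta$ the set $R_\alpha\cap Z_\beta$ is finite, and therefore $R_\alpha\notin p_\beta$.

Let $Y^\alpha\subset\Omega$ consist of the sequences in which the distance between any two ones belongs to $R_\alpha$. This is a spacing shift, as in \cite{LZ}, and it omits $111\ldots$ because $1\notin R_\alpha$. For non-empty $\Theta\subset\cc$ consider the invariant ideal
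$$\I_\Theta=\{A\subset\bN\colon A+i\notin p_\beta\textup{ for all }i\in\bZ,\ \beta\in\Theta\}.$$
We claim that $S_{Y^\alpha}$ has the $\I_\Theta$-turnpike property if and only if $\alpha\notin\Theta$. This suffices, since there are $2^\cc$ subsets of $\cc$ none of which contains another.

Let $\alpha\in\Theta$, and let $y\in Y^\alpha$ be the indicator of $Z_\alpha$. The trajectory $(2,\sigma y,\sigma^2y,\ldots)$ is $\I_\Theta$-good, and its $n$-th term is at least $2/3$ for all $n\in Z_\alpha$. Since $Z_\alpha\notin\I_\Theta$, the $\I_\Theta$-turnpike property fails.

Let $\alpha\notin\Theta$ and let $x$ be $\I_\Theta$-good, so that $E=\{n\colon x_n=2\}\in\I_\Theta$. Let $F$ be the set of $n\notin E$ such that $x_n$ begins with the digit $1$. If $n,n+d\in F$ and $[n,n+d]$ misses $E$, where $d\in\bN$, then $x_{n+d}=\sigma^dx_n$, and so $d\in R_\alpha$.

Suppose that $G=F+i\in p_\beta$ for some $i\in\bZ$ and $\beta\in\Theta$. Since $p_\beta$ is idempotent and $R_\alpha\notin p_\beta$, there is $d\in\bN\setminus R_\alpha$ with $G\cap(G-d)\in p_\beta$. By the previous paragraph,
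$$G\cap(G-d)\subset E+[i-d,i]\in\I_\Theta,$$
a contradiction. Thus $F\in\I_\Theta$. If $[n,n+k-1]$ misses $E\cup F$, then $0\leq x_n\leq3^{-k}$. Since $\I_\Theta$ is invariant, $x\to_{\I_\Theta}0$.
$\Box$ \bigskip

{\bf Proof of Theorem \ref{thm:fin}.~~}
For the systems $S(\Omega,g)$ we may take $\delta=1/2$ in Definition~\ref{def:finite}. For fixed $\varepsilon,k,L,T$, each requirement on orbit segments in that definition describes an open set of maps $g$, by the compactness of $\Omega$. It is enough to consider rational $\varepsilon$. So the four properties define Borel sets, and Theorem~\ref{thm:main} gives the second assertion.

The $\fin$-turnpike property says that $g^n(y)\to0$ for all $y\in\Omega$, which is a coanalytic condition. The set of trees on $\bN$ with no infinite branch is complete coanalytic \cite[Theorem~27.1]{Kec}. We reduce it continuously to our set.

Fix a bijection $c$ from the finite sequences of natural numbers onto $\bN$, and let $\tau$ be a tree. Call a finite binary word \emph{admissible} if the distances between its successive ones are $c(s_1),\ldots,c(s_l)$, where $l\geq0$, all $s_i$ belong to $\tau$, and each $s_{i+1}$ extends $s_i$ by one term. Admissibility is preserved by taking subwords and by appending zeros. Let $Y_\tau\subset\Omega$ consist of the sequences all of whose prefixes are admissible. It is closed and $\sigma$-invariant, and it contains $000\ldots$ but not $111\ldots$. It contains a sequence with infinitely many ones if and only if $\tau$ has an infinite branch.

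Put $r_\tau(y)=y$ for $y\in Y_\tau$. For other $y\in\Omega$, let $r_\tau(y)$ be the longest admissible prefix of $y$ followed by zeros. The first $n$ digits of $r_\tau(y)$ depend only on the first $n$ digits of $y$ and on $\tau\cap c^{-1}([1,n])$. Hence $g_\tau=\sigma\circ r_\tau$ is continuous, and so is the map $\tau\mapsto g_\tau$.

The map $g_\tau$ sends $\Omega$ into $Y_\tau$ and equals $\sigma$ on $Y_\tau$, so $g_\tau\in\G$. All its orbits converge to $0$ exactly when every sequence in $Y_\tau$ has finitely many ones, that is, when $\tau$ has no infinite branch.
$\Box$ \bigskip

\end{document}
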